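\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\dd}{{\rm d}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\G}{\mathbb G}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hp}{\hat\phi}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\bf Uniform consistency and minimax supremum-norm rates of partial least squares for function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou (2020) proved that fAPLS, a Krylov-subspace form of partial least squares for function-on-function regression, is uniformly consistent if its population version converges uniformly and certain Hankel matrices are not too ill-conditioned. We show that the first hypothesis can fail, and we dispense with both. For polynomially decaying eigenvalues, bounded eigenfunctions and sign-symmetric scores, fAPLS with a data-driven number of components converges in the supremum norm at a polynomial rate. For rough slopes a suitable number of components attains the minimax rate up to subpolynomial (typically logarithmic) factors. After a shift of the Hankel indices, this holds at every smoothness level. Analogous results hold for uniform prediction, and scalar responses are included. The main tool is a selection rule that controls the residual on all spectral scales at once.
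\end{abstract}

\section{Introduction}\label{sec:intro}

When one curve is regressed on another, the question of interest is often local. The two examples in Zhou (2020) show this.
\begin{description}
\item[Tract profiles.] One asks which positions on one brain tract are associated with which positions on another. The slope surface must then be accurate at every point.
\item[Gait cycles.] One predicts the peak knee angle from the hip curve. A small integrated error says little about a peak.
\end{description}
Both questions call for bounds in the supremum norm $\|\cdot\|_\infty$. We study them in the function-on-function regression
$$
Y(t)=\mu_Y(t)+\int_0^1\{X(s)-\mu_X(s)\}\beta^*(s,t)\dd s+\varepsilon(t),\qquad t\in[0,1],
$$
where $\varepsilon\not\equiv0$ is a centered Gaussian process independent of $X$. Let $\Gamma$ be the covariance operator of $X$, with kernel $r_{XX}$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and eigenfunctions $\phi_l$. On bivariate functions, operators act in the variable $s$. Let $\cH$ be the reproducing kernel Hilbert space of the covariance of $\varepsilon$. We take $\lambda_l\asymp l^{-a}$ with $a>1$, and slopes in
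$$
\cB=\Big\{\beta=\sum_{l\ge1}\phi_l\otimes\beta_l:\ \|\beta_l\|_{\cH}\le Rl^{-b}\Big\},\qquad b>1 .
$$
For Ornstein--Uhlenbeck errors, $\cH$ is the first-order Sobolev space. A scalar response is the case in which $\cH$ consists of constants. Similar classes were used by Hall and Horowitz (2007) and Imaizumi and Kato (2018), who found the optimal $L_2$ rate $n^{-(b-1/2)/(a+2b)}$. Optimal estimation of a single linear functional of the slope, by projection methods, is treated by Cai and Hall (2006) and Johannes and Schenk (2009).

Delaigle and Hall (2012) expressed functional partial least squares (PLS) through Krylov subspaces and proved its consistency. Zhou (2020) extended their construction to functional responses under the name fAPLS. Its population version $\beta_{p,\rm fAPLS}$ minimizes the mean integrated squared prediction error over ${\rm span}\{\Gamma\beta^*,\dots,\Gamma^p\beta^*\}$. Zhou's Propositions 2 and 3 give consistency of the estimator and the predictor under a condition on the least eigenvalue $\tau_p$ of an unknown $p\times p$ Hankel matrix. Their uniform versions also \emph{assume} that $\|\beta_{p,\rm fAPLS}-\beta^*\|_\infty\to0$.

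Sharper results come from the equivalence between PLS and conjugate gradients. Blanchard and Kr\"amer (2010, 2016) and Singer et al.\ (2017) treat kernel regression. Hucker and Rei\ss{} (2024) treat inverse problems, and Lu et al.\ (2026) treat prediction over Krylov subspaces in high dimensions. Closest to our setting, Babii et al.\ (2024) obtain nearly optimal, adaptive rates for a variant of functional PLS with scalar response.

All these bounds are in Hilbert norms. Passing from $L_2$ to the supremum norm costs the square root of the effective dimension $n^{1/(a+2b)}$, so even the optimal $L_2$ rate leads only to $n^{-(b-1)/(a+2b)}$. We prove that the minimax rate is the faster $n^{-(b-1)/(a+2b-1)}$ and that Krylov estimators attain it, both up to subpolynomial factors. We know of no earlier result giving the minimax supremum-norm exponent for PLS or conjugate gradients, even with scalar response.

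Our first proposition explains why the proof cannot pass through $\beta_{p,\rm fAPLS}$. The conditions are listed in the Appendix.

\begin{Proposition}\label{p:counter}
Assume \ref{A1} and let $\varepsilon$ have covariance $e^{-|t-t'|}$. For every $b>1$ and $R>0$, some $\beta^*\in\cB$ satisfies
$\limsup_{p\to\infty}\|\beta_{p,\rm fAPLS}-\beta^*\|_\infty=\infty$.
\end{Proposition}

\begin{Remark}
For $b>a+1/2$ this slope lies in the range of $\Gamma$, as Zhou's identifiability condition requires. The condition on $\tau_p$ is restrictive too. When $\|r_{XX}\|_2<1$ it reads $n\tau_p^4\to\infty$. The last diagonal entry of the Hankel matrix gives $\tau_p\le\|\beta^*\|_2^2\|r_{XX}\|_2^{2p+1}$, so the condition forces $p=O(\log n)$.
\end{Remark}

Section~\ref{sec:method} defines the estimators and states the results. Section~\ref{sec:ex} evaluates the rates in examples, and Section~\ref{sec:disc} lists what remains open. Proofs are in the Appendix.

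\section{Method}\label{sec:method}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, fully observed copies of $(X,Y)$. Write $\hG$ and $\hat r_{XY}$ for the sample covariance operator and cross-covariance function, both with divisor $n$. Put $\hat\alpha_j=\langle\hat r_{XY},\hG^{j-1}\hat r_{XY}\rangle$, and let $d<n$ be the dimension of ${\rm span}\{\hG^j\hat r_{XY}:j\ge0\}$. Fix an integer shift $k\ge0$. For $1\le p\le d$ define
\begin{equation}\label{eq:est}
\begin{gathered}
\hat\beta_p=[\hat r_{XY},\hG\hat r_{XY},\dots,\hG^{p-1}\hat r_{XY}]\,\widehat{\bm H}_p^{-1}\widehat{\bm\alpha}_p,\\
\widehat{\bm H}_p=[\hat\alpha_{j+j'+k}]_{1\le j,j'\le p},\qquad \widehat{\bm\alpha}_p=[\hat\alpha_{j+k}]_{1\le j\le p}.
\end{gathered}
\end{equation}
For $k=0$ this is exactly fAPLS. For $k=1$ and scalar response it is the estimator of Babii et al.\ (2024). The whole family is classical in inverse problems (Hanke, 1995a).

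The new ingredient is the choice of $p$. Let $\rho_p$ be the first entry of $\widehat{\bm H}_p^{-1}\widehat{\bm\alpha}_p$, and let
$$
F_p=\widehat{\bm\alpha}_p^\top\widehat{\bm H}_p^{-1}\widehat{\bm\alpha}_p,\qquad
e_p=\big\langle\hat r_{XY}-\hG\hat\beta_p,\ \hG^k(\hat r_{XY}-\hG\hat\beta_p)\big\rangle,\qquad
M_p=\sum_{l=0}^{p-1}\frac1{e_l},
$$
with $\hat\beta_0=0$ and $\rho_0=F_0=M_0=0$. The use of $1/\rho_p$ as an implicit regularization parameter goes back to Nemirovskii (1986), and sums like $M_p$ occur in a stopping rule of Hanke (1995b). Given a \emph{horizon} $P\in\{1,\dots,d\}$, we look back along the path and select
\begin{equation}\label{eq:rule}
\hat p(P)=\argmin_{0\le p<P}\frac{F_P-F_p+\rho_P/M_P}{M_P-M_p},\qquad \tilde\beta_P=\hat\beta_{\hat p(P)},
\end{equation}
taking the smallest minimizer. For an independent copy $X_0$ of $X$, we predict $g(X_0)=\E(Y\mid X=X_0)$ by
$$
\tilde g_P(X_0)(t)=\bar Y(t)+\langle X_0-\bar X,\tilde\beta_P(\cdot,t)\rangle .
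$$

Let $J_P$ be the number of eigenvalues of $\hG$ exceeding $1/\rho_P$, and put $V_P=\rho_PJ_P/n$. We consider three horizons, each set to $d$ if no index qualifies.
\begin{itemize}
\item $P^\circ$ is the first $P$ with $\rho_PJ_P^2\ge n$.
\item $P(m)$ is the first $P$ with $\rho_P\ge m^a$.
\item $\hat P$ follows Lepskii (1990). Given a threshold $\Lambda_n$, it is the first $P$ such that $V_P\le1/\log n$ and $\|\tilde\beta_P-\tilde\beta_{P'}\|_\infty^2\le\Lambda_nV_{P'}$ for all $P'>P$ with $V_{P'}\le1/\log n$.
\end{itemize}
Neither $P^\circ$ nor $\hat P$ uses $a$, $b$ or $R$.

\subsection{Asymptotic properties}

Two features of the error process enter the results. The first is an exponent $\vartheta\in[0,1)$ such that
\begin{equation}\label{eq:interp}
\|h\|_\infty\le C\|h\|_2^{1-\vartheta}\|h\|_{\cH}^{\vartheta}\qquad(h\in\cH).
\end{equation}
One always exists under our conditions. We may take $\vartheta=1/2$ for Ornstein--Uhlenbeck errors and $\vartheta=0$ when $\dim\cH<\infty$.

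The second is a slowly growing sequence $\ell_n$. If $\dim\cH<\infty$, let $\ell_n=\log n$. Otherwise fix $\ell_n$ with
$$
\log n\le\ell_n=n^{o(1)},\qquad n\Pr(\|\varepsilon\|_2\le1/\ell_n)\to0 .
$$
Such a sequence always exists. It can be a power of $\log n$ whenever the covariance eigenvalues of $\varepsilon$ decay at most polynomially fast.

We write $A\prec B$ if, for some constant $C$, the inequality $A\le\ell_n^CB$ holds with probability tending to one, uniformly over $\beta^*\in\cB$ and simultaneously for all indices in the stated range. Finally, put
$$
c=a\Big(k+\frac12\Big),\quad \chi=\max\Big(\vartheta,\frac{a+c+1}{a+2b}\Big),\quad
m_0=n^{1/(a+2b)},\quad \bar m=n^{1/(a+1)},\quad m_P=\rho_P^{1/a}.
$$

\begin{Proposition}\label{p:main}
Assume \ref{A1}--\ref{A4}. For all $P$ with $m_0\le m_P\le\bar m$,
\begin{equation}\label{eq:main}
\|\tilde\beta_P-\beta^*\|_\infty^2\prec\frac{m_P^{a+1}}n+m_P^{2-2b}+m_P^{1-c}n^{\chi-1}.
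\end{equation}
This has the following consequences.
\begin{enumerate}[label=(\roman*)]
\item If $c\ge1$ or $\vartheta\le5/6$, then $\|\tilde\beta_{P^\circ}-\beta^*\|_\infty$ and $\|\tilde g_{P^\circ}(X_0)-g(X_0)\|_\infty$ are $O_p(n^{-\delta})$ for some $\delta>0$.
\item Let $c\ge1$ and $\nu=\max\{1/(a+2b-1),\ \chi/(a+c)\}$. Then $\nu<1/(a+1)$ and $\|\tilde\beta_{P(n^\nu)}-\beta^*\|_\infty^2\prec n^{(a+1)\nu-1}$. In particular,
$$
\|\tilde\beta_{P(n^\nu)}-\beta^*\|_\infty\prec n^{-(b-1)/(a+2b-1)}\qquad\text{whenever } a(k+1/2)\ge2b-1 .
$$
\item If $c\ge1$ and $\log\Lambda_n/\log\ell_n\to\infty$, then $\|\tilde\beta_{\hat P}-\beta^*\|_\infty^2\prec\Lambda_nn^{(a+1)\nu-1}$.
\end{enumerate}
\end{Proposition}

The condition $c\ge1$ excludes only $k=0$ with $a<2$. Part (i) applies to unmodified fAPLS at the slopes of Proposition~\ref{p:counter}. Thus the estimator can converge uniformly while its population version does not. When $\ell_n$ is a power of $\log n$, one may take $\Lambda_n=(\log n)^{\log\log n}$ in (iii).

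\begin{Proposition}\label{p:pred}
Assume \ref{A1}--\ref{A5}. For all $P$ with $m_0\le m_P\le\bar m$,
$$
\|\tilde g_P(X_0)-g(X_0)\|_\infty^2\prec m_P/n+m_P^{1-c}n^{\vartheta-1}.
$$
If $c\ge\vartheta(a+2b)$, then $\|\tilde g_{P(m_0)}(X_0)-g(X_0)\|_\infty\prec n^{-(a+2b-1)/(2a+4b)}$.
\end{Proposition}

No procedure improves on these two exponents.

\begin{Proposition}\label{p:lower}
Fix any laws of $X$ and $\varepsilon$ satisfying \ref{A1}--\ref{A3}. There is $\delta>0$ such that, for all large $n$, every estimator $\check\beta$ and every predictor $\check g$ satisfy
\begin{align*}
\sup_{\beta^*\in\cB}\Pr\big\{\|\check\beta-\beta^*\|_\infty\ge\delta n^{-(b-1)/(a+2b-1)}\big\}&\ge\delta,\\
\sup_{\beta^*\in\cB}\Pr\big\{\|\check g(X_0)-g(X_0)\|_\infty\ge\delta n^{-(a+2b-1)/(2a+4b)}\big\}&\ge\delta .
\end{align*}
The first bound also holds for $b=1$, so $b>1$ is necessary for supremum-norm consistency uniformly over $\cB$.
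\end{Proposition}

\section{Examples}\label{sec:ex}

Take Ornstein--Uhlenbeck errors, as in the simulations of Zhou (2020). Table~\ref{tab} gives the exponent $r$ in the rate $n^{-r}$ of Proposition~\ref{p:main}(ii). Brownian predictors have $a=2$. Unmodified fAPLS has the minimax exponent whenever $1<b\le(a+2)/4$.

\begin{table}[h]
\centering
\caption{Supremum-norm exponents. The column ``via $L_2$'' is $(b-1)/(a+2b)$.}\label{tab}
\begin{tabular}{cc|c|ccc|c}
\hline
$a$&$b$&via $L_2$&$k=0$ (fAPLS)&$k=1$&$k=2$&minimax\\\hline
2&2&1/6&1/6&1/5&1/5&1/5\\
2&3&1/4&1/4&11/40&2/7&2/7\\
4&3/2&1/14&1/12&1/12&1/12&1/12\\
4&3&1/5&5/24&2/9&2/9&2/9\\\hline
\end{tabular}
\end{table}

\section{Conclusion \& discussion}\label{sec:disc}

Uniform convergence of fAPLS needs neither a bound on Hankel matrices nor uniform convergence of the population approximations. With the rule \eqref{eq:rule} and a large enough shift, the same Krylov subspaces give the minimax exponents for estimation and prediction.

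Our conditions and Zhou's are not nested. We assume more about the spectrum and the scores of $X$, and we measure smoothness in $t$ by $\cH$. Some questions are also left open. We have not shown that the threshold $c\ge2b-1$ is necessary, so below it our rates are upper bounds only. We have not optimized the power of $\ell_n$. Finally, the analysis concerns exact arithmetic, and we have not tested \eqref{eq:rule} numerically.

\appendix
\section{Appendix}
\renewcommand{\theLemma}{A.\arabic{Lemma}}

Write $z_l=\lambda_l^{-1/2}\langle X-\mu_X,\phi_l\rangle$. The conditions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\lambda_l\asymp l^{-a}$ with $a>1$, and $\sup_l\|\phi_l\|_\infty<\infty$.
\item\label{A2} $\sup_l\E z_l^4<\infty$, and the law of $(z_l)_{l\ge1}$ is invariant under arbitrary sign changes of the coordinates.
\item\label{A3} For some $\kappa\in(0,1]$, the H\"older norms $\|X-\mu_X\|_{C^\kappa}$ and $\|\varepsilon\|_{C^\kappa}$ have finite second moments.
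\item\label{A4} $\beta^*\in\cB$ with $b>1$.
\item\label{A5} $\E\exp(\sum_lv_lz_l)\le\exp(C\sum_lv_l^2)$ for every square-summable $(v_l)$.
\end{enumerate}

No eigenvalue spacing is required. Condition \ref{A2} covers Gaussian processes, as well as elliptical processes and independent symmetric scores with bounded fourth moments. Below, $\lesssim$ and $\asymp$ hide constants depending only on $k$, $b$, $R$, $\vartheta$ and the laws of $X$ and $\varepsilon$.

We use the following standard facts (Bogachev, 1998). For $h\in\cH$, the law of $h+\varepsilon$ has density $\exp(I_h-\|h\|_{\cH}^2/2)$ with respect to that of $\varepsilon$ (Cameron--Martin). Here $I_h$ is odd, $I_h(\varepsilon)\sim N(0,\|h\|_{\cH}^2)$, $I_h(h+\varepsilon)\sim N(\|h\|_{\cH}^2,\|h\|_{\cH}^2)$ and $h=\E\{I_h(\varepsilon)\varepsilon\}$. Further, $\Pr(\|h+\varepsilon\|_2\le x)\le\Pr(\|\varepsilon\|_2\le x)$ (Anderson), and $\|\varepsilon\|_\infty$ has sub-Gaussian tails (Fernique).

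By \ref{A3} and Cauchy--Schwarz, $\|h\|_{C^\kappa}\lesssim\|h\|_{\cH}$. Hence \eqref{eq:interp} holds with $\vartheta=1/(1+2\kappa)$. Likewise $\phi_l=\lambda_l^{-1/2}\E\{z_l(X-\mu_X)\}$ gives $\|\phi_l\|_{C^\kappa}\lesssim l^{a/2}$. Since the $\phi_l$ are uniformly bounded and $b>1$, interpolation shows that $\cB$ is bounded in a H\"older space of some positive order.

If $\lambda_{q,\varepsilon}>0$ is the $q$th covariance eigenvalue of $\varepsilon$, then $\Pr(\|\varepsilon\|_2\le x)\le(x\lambda_{q,\varepsilon}^{-1/2})^q$. Arbitrarily large fixed $q$ shows that $\ell_n$ exists, and $q=\lceil\log n\rceil$ gives the logarithmic case.

\paragraph{Spectral form.}
Let $(\hl_j,\hp_j)$, $j\le N<n$, be the eigenpairs of $\hG$ with positive eigenvalues, in decreasing order. The vectors $(u_{ij})_{i\le n}$ given by $u_{ij}=(n\hl_j)^{-1/2}\langle X_i-\bar X,\hp_j\rangle$ are orthonormal, and each has zero sum. Put
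$$
f_j(t)=\langle\hp_j,\beta^*(\cdot,t)\rangle,\quad \xi_j=\sum_iu_{ij}\varepsilon_i,\quad
y_j=\hl_j^{1/2}f_j+n^{-1/2}\xi_j,\quad w_j=\|y_j\|_2^2 .
$$
Given the design, the $\xi_j$ are independent copies of $\varepsilon$. Moreover $\hat r_{XY}=\sum_j\hl_j^{1/2}\hp_j\otimes y_j$, so $\hat\alpha_i=\sum_j\hl_j^iw_j$.

Let $\sigma$ be the measure with mass $\hl_j^{k+1}w_j$ at $\hl_j$; it has $d$ atoms. Put $S(Q)=\int Q^2x^{-1}\dd\sigma$. The linear system in \eqref{eq:est} is the normal equation for minimizing $S(Q)$ over polynomials of degree at most $p$ with $Q(0)=1$. Calling the minimizer $Q_p$, we have
\begin{equation}\label{eq:spec}
\hat\beta_p=\sum_j\{1-Q_p(\hl_j)\}\hl_j^{-1/2}\hp_j\otimes y_j,
\end{equation}
together with $\rho_p=-Q_p'(0)$, $e_p=\int Q_p^2\dd\sigma$ and $F_p=S(1)-S(Q_p)$.

The normal equation also says that the $Q_p$ are orthogonal polynomials for $\sigma$. So their zeros are positive, simple and interlacing. Since $\rho_p$ is the sum of the reciprocal zeros, it increases with $p$, and
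\begin{equation}\label{eq:low}
1-\rho_Px\le Q_p(x)\le1\qquad(p\le P,\ 0\le x\le1/\rho_P).
\end{equation}

The first lemma is deterministic. Part (i) is the reason for \eqref{eq:rule}. Parts (ii) and (iii) use the classical device of dividing out the smallest zero (Nemirovskii, 1986; Hanke, 1995a).

\begin{Lemma}\label{l:det}
Let $1\le P\le d$, $\rho=\rho_P$ and $M=M_P$.
\begin{enumerate}[label=(\roman*)]
\item For every $u\ge1/\rho$, $\int_{[0,u]}Q_{\hat p(P)}^2\dd\sigma\le54\sqrt{\rho u}/M$.
\item $1/M\le9\int e^{-2\rho x/3}\dd\sigma$.
\item If $r,v>0$ satisfy $\rho_{P-1}\le r$ and $2\sigma[0,v]<\sigma[0,1/(2r)]$, then $\rho\le r+5/v$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For $i\le i'<P$ consider the convex combination
$$
\bar Q_{i,i'}=\frac{\sum_{l=i}^{i'}Q_l/e_l}{M_{i'+1}-M_i},\qquad\text{for which}\qquad\int\bar Q_{i,i'}^2\dd\sigma=\frac1{M_{i'+1}-M_i}
$$
by orthogonality. By \eqref{eq:low} it lies in $[1/2,1]$ on $[0,1/(2\rho)]$. Applied to $\bar Q_{0,P-1}$, this gives $\sigma[0,1/(2\rho)]\le4/M$.

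Let $i_0<P$ be the last index with $M_{i_0}\le M/2$. By the minimality of $Q_{i_0}$ and \eqref{eq:low},
$$
F_P-F_{i_0}\le S(\bar Q_{0,i_0})-S(Q_P)
\le2\rho\int\bar Q_{0,i_0}^2\dd\sigma+\int_{[0,1/(2\rho)]}\frac{1-Q_P^2}x\dd\sigma
\le\frac{4\rho}M+\frac{8\rho}M .
$$
So the minimum value $\gamma$ in \eqref{eq:rule} is at most $26\rho/M^2$. With $p=\hat p(P)$, we have $F_P-F_i+\rho/M\ge\gamma(M-M_i)$ for all $i<P$, with equality at $i=p$. Therefore
$$
M-M_p\ge\frac\rho{\gamma M}\ge\frac M{26},\qquad F_i-F_p\le\gamma(M_i-M_p)\quad(p\le i<P).
$$

Put $A=M/(26\sqrt{\rho u})\le M-M_p$, and let $i\ge p$ be the first index with $M_{i+1}-M_p\ge A$. Then $i<P$ and $M_i-M_p<A$. For $p\le l\le i$, the polynomial $(Q_p-Q_l)/x$ is $\sigma$-orthogonal to $Q_l$, so $S(Q_p-Q_l)=F_l-F_p\le\gamma A$. By convexity, $S(Q_p-\bar Q_{p,i})\le\gamma A$. Thus
$$
\int_{[0,u]}Q_p^2\dd\sigma\le2uS(Q_p-\bar Q_{p,i})+2\int\bar Q_{p,i}^2\dd\sigma\le2u\gamma A+\frac2A\le\frac{54\sqrt{\rho u}}M .
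$$

(ii) Let $x_1$ be the smallest zero of $Q_P$, and let $L=Q_P/(1-x/x_1)$. The coefficients of $L$ in the basis $Q_0,\dots,Q_{P-1}$ sum to $L(0)=1$, so Cauchy--Schwarz gives $1/M\le\int L^2\dd\sigma$. Orthogonality of $Q_P$ and $L$ gives
\begin{equation}\label{eq:mean}
\int xL^2\dd\sigma=x_1\int L^2\dd\sigma .
\end{equation}
By Markov's inequality, $[0,3x_1/2]$ carries at least a third of $\int L^2\dd\sigma$. Since $|1-y|\le e^{-y/3}$ for $0\le y\le3/2$, on that interval
$$
L^2(x)\le\exp\{-2x(\rho-1/x_1)/3\}\le e^{1-2\rho x/3}.
$$
The claim follows from $3e<9$.

(iii) By interlacing, the reciprocal zeros of $L$ sum to at most $\rho_{P-1}\le r$. Hence $\rho\le r+1/x_1$, and $1/2\le L\le1$ on $[0,1/(2r)]$. The hypothesis then gives $\int_{[0,v]}L^2\dd\sigma\le4\int_{(v,\infty)}L^2\dd\sigma$. So $x_1\ge v/5$ by \eqref{eq:mean}.
\end{proof}

Let $\G$ be the regular grid of mesh $n^{-D}$ in $[0,1]$, where the fixed integer $D$ is chosen later. Write $\|\cdot\|_\G$ for the maximum modulus over $\G$ or $\G^2$. Let $\Pi_J$ project onto the span of $\hp_1,\dots,\hp_J$, and let $\Pi_J^\perp=I-\Pi_J$. Put $K=\lceil n^{2/(a+3)}\rceil$ and $\lambda=\lambda_K/2$. Both $K/\bar m$ and $n/K^2$ grow like positive powers of $n$.

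\begin{Lemma}\label{l:design}
Assume \ref{A1}--\ref{A4}. With probability tending to one,
\begin{equation}\label{eq:rel}
\tfrac12(\Gamma+\lambda I)\le\hG+\lambda I\le\tfrac32(\Gamma+\lambda I),\qquad \lambda_j/4\le\hl_j\le2\lambda_j\quad(j\le K).
\end{equation}
Moreover, for $j\le N$ and $1\le J\le C\bar m$, with any fixed $C$,
\begin{gather}
\sum_{j>J}\hl_j\prec J^{1-a},\qquad\|\hp_j\|_\G\prec1,\qquad\|f_j\|_{\cH}^2\prec(j\wedge\bar m)^{-2b}+n^{-1},\label{eq:des}\\
\|\Pi_J^\perp\beta^*\|_\G^2\prec J^{2-2b}+J/n,\qquad\sup_t\|\Pi_J^\perp\beta^*(\cdot,t)\|_2^2\prec J^{1-2b}+J/n .\label{eq:bias}
\end{gather}
The first bound in \eqref{eq:des} holds for all $J\le n$.
\end{Lemma}

\begin{proof}
The fourth-moment bound gives
$$
\E\langle\phi_l,(\hG-\Gamma)\phi_{l'}\rangle^2\lesssim\lambda_l\lambda_{l'}/n .
$$
So $(\Gamma+\lambda I)^{-1/2}(\hG-\Gamma)(\Gamma+\lambda I)^{-1/2}$ has mean squared Hilbert--Schmidt norm $O(K^2/n)=o(1)$. With the min--max principle this proves \eqref{eq:rel}. Next, $\sum_{j>J}\hl_j\le\sum_{l>J}\langle\phi_l,\hG\phi_l\rangle$, whose mean is $O(J^{1-a})$. Markov's inequality at dyadic $J$, with monotonicity in between, proves the first bound in \eqref{eq:des}.

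Put $\delta_l=\|(\hG-\Gamma)\phi_l\|_2/\lambda_l$. Then $\E\delta_l^2\lesssim l^a/n$, so $\sum_{l\le n}l^{-a-1}\delta_l^2\prec1/n$. As $J^{a+1}\lesssim n$,
\begin{equation}\label{eq:delta}
\sum_{l\le J}l^{-2b}\delta_l^2\prec(1+J^{a+1-2b})/n\lesssim n^{-1}+J^{-2b}.
\end{equation}
For a small constant $\eta\in(0,1)$, $l\le\eta J$ implies $\lambda_l\ge2\hl_J$. Project the identity $(\hG-\Gamma)\phi_l=(\hG-\lambda_lI)\phi_l$ onto the spectral subspace of $\hG$ for $[0,\hl_J]$. This gives
\begin{equation}\label{eq:leak}
\|\Pi_J^\perp\phi_l\|_2\le2\delta_l,\qquad|\langle\hp_j,\phi_l\rangle|\le2\delta_l\qquad(l\le\eta J,\ j\ge J).
\end{equation}

By \ref{A2} we may realize the sample scores as $z_{il}=\omega_lz'_{il}$, where $z'$ is a copy of the sample scores and the $\omega_l$ are independent uniform signs, independent of $z'$. Primes denote objects built from $z'$. Define $\Omega\phi_l=\omega_l\phi_l$. Then $\hG=\Omega\hG'\Omega$. The estimators do not depend on the choice of eigenbasis, so we may take $\hp_j=\Omega\hp_j'$, and then $\Pi_J^\perp\phi_l=\omega_l\Omega(\Pi_J')^\perp\phi_l$.

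Let $f$ be $\hp_j'$ or $(\Pi_J')^\perp\phi_l$. By Mercer's theorem the Karhunen--Lo\`eve series converges in mean square at each $s$, so almost surely
$$
(\Omega f)(s)=\sum_q\omega_q\langle f,\phi_q\rangle\phi_q(s).
$$
Hoeffding's inequality given $z'$, \ref{A1} and a union bound now yield $\|\hp_j\|_\G\prec1$ and $\|\Pi_J^\perp\phi_l\|_\G\prec\|\Pi_J^\perp\phi_l\|_2$ for $l\le J$.

In a Hilbert space, $\Pr(\|\sum\omega_lh_l\|\ge x)\le2\exp\{-x^2/(2\sum\|h_l\|^2)\}$ (Pinelis, 1994). Applied to $f_j=\sum_l\omega_l\langle\hp_j',\phi_l\rangle\beta_l^*$, this gives
$$
\|f_j\|_{\cH}^2\prec\sum_ll^{-2b}\langle\hp_j,\phi_l\rangle^2 .
$$
Split the sum at $\eta J$ with $J=j\wedge\lceil\bar m\rceil$. The upper part is $O(J^{-2b})$, and \eqref{eq:delta} and \eqref{eq:leak} bound the lower part. This completes \eqref{eq:des}.

Finally, with $\beta^+=\sum_{l>\eta J}\phi_l\otimes\beta_l^*$,
$$
\Pi_J^\perp\beta^*=\sum_{l\le\eta J}(\Pi_J^\perp\phi_l)\otimes\beta_l^*+\beta^+-\Pi_J\beta^+ .
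$$
In both norms of \eqref{eq:bias}, the first sum is $\prec\sum_{l\le\eta J}l^{-b}\delta_l\prec J^{1/2}(J^{-b}+n^{-1/2})$. Also $\|\beta^+\|_\infty\lesssim J^{1-b}$ and $\sup_t\|\beta^+(\cdot,t)\|_2\lesssim J^{1/2-b}$. By Cauchy--Schwarz and $\|\hp_j\|_\G\prec1$, we get $\|\Pi_J\beta^+\|_\G\prec J^{1-b}$. This proves \eqref{eq:bias}.
\end{proof}

From now on we work on the event \eqref{eq:rel}. Put $\zeta_j=(n\hl_j)^{1/2}\|f_j\|_{\cH}$ and $v_j=\min(\zeta_j,\zeta_j^\vartheta)$. By \eqref{eq:des},
\begin{equation}\label{eq:zeta}
\zeta_j^2\prec n(j\wedge\bar m)^{-a-2b}+\hl_j .
\end{equation}

The polynomials $Q_p$ depend on the errors, but they are unchanged when any $y_j$ changes sign. The next lemma uses this to recover cancellation in \eqref{eq:spec}. Conditioning on magnitudes is a classical device for symmetric variables (Efron, 1969); here the signs are biased by the signal.

\begin{Lemma}\label{l:noise}
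Assume \ref{A1}--\ref{A4}. With probability tending to one, $\min_jw_j\ge n^{-4}$. For $j\le N$,
\begin{equation}\label{eq:y}
\|\xi_j\|_\infty\prec1,\qquad\|y_j\|_\infty^2\prec n^{-1}+j^{-a-2b},\qquad\|y_j\|_\infty\prec(1+\zeta_j^\vartheta)w_j^{1/2}.
\end{equation}
For any $2n$ arrays $(A_j)_{j\le N}$ that are measurable functions of the design and of $(w_j)_{j\le N}$,
\begin{equation}\label{eq:sign}
\Big\|\sum_jA_j\hp_j\otimes y_j\Big\|_\G\prec\Big(\sum_jA_j^2w_j\Big)^{1/2}+\sum_j|A_j|w_j^{1/2}v_j .
\end{equation}
\end{Lemma}

\begin{proof}
Condition on the design and write $Z_j=\sqrt n\,y_j=h_j+\xi_j$, so that $\|h_j\|_{\cH}=\zeta_j$. Anderson's inequality gives $\Pr(\|Z_j\|_2\le n^{-3/2})\lesssim n^{-3/2}$, which proves the first claim. Fernique's theorem, \eqref{eq:zeta} and $\bar m^{-a-2b}\le1/n$ give the first two bounds in \eqref{eq:y}.

If $\dim\cH<\infty$, then $Z_j\in\cH$, and the third bound follows from equivalence of norms. Otherwise Anderson's inequality and the definition of $\ell_n$ give $1\prec\|Z_j\|_2$. Hence $\|\xi_j\|_\infty\prec\|Z_j\|_2$ and $\|h_j\|_2\prec\|Z_j\|_2$. By \eqref{eq:interp},
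$$
\|h_j\|_\infty\prec\|Z_j\|_2^{1-\vartheta}\zeta_j^\vartheta\prec\|Z_j\|_2\zeta_j^\vartheta,
$$
which completes \eqref{eq:y}.

Take fresh independent uniform signs $\eta_j$ and set $Z_j^\circ=\eta_jZ_j$. The pair $(\eta_j,Z_j^\circ)$ has density $\exp\{\eta I_{h_j}(z)-\zeta_j^2/2\}$ at $(\eta,z)$, relative to the product of the uniform law and the law of $\varepsilon$. So, given all the $Z_j^\circ$, the $\eta_j$ are independent with means $\tanh I_{h_j}(Z_j^\circ)$, while the $A_j$ are fixed. Since $|I_{h_j}(Z_j^\circ)|=|I_{h_j}(Z_j)|\prec\zeta_j^2+\zeta_j$, these means are $\prec\min(1,\zeta_j)$ in modulus.

Now $y_j=n^{-1/2}\eta_jZ_j^\circ$. Apply Hoeffding's inequality conditionally, for each array and each point of $\G^2$, and use $\|\hp_j\|_\G\prec1$. The left side of \eqref{eq:sign} is then
$$
\prec\Big(\sum_jA_j^2\|y_j\|_\infty^2\Big)^{1/2}+\sum_j|A_j|\,\|y_j\|_\infty\min(1,\zeta_j).
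$$
To conclude, use \eqref{eq:y} with $1+\zeta_j^\vartheta\le2+v_j$ and $(1+\zeta_j^\vartheta)\min(1,\zeta_j)\le2v_j$.
\end{proof}

\begin{Lemma}\label{l:block}
Assume \ref{A1}--\ref{A4}.
\begin{enumerate}[label=(\roman*)]
\item For all $P$ with $m=m_P\in[m_0,\bar m]$, we have $J_P\asymp m$ and
$$
\sum_{i\le j<2i,\ j\le J_P}Q_{\hat p(P)}^2(\hl_j)\,w_j\prec\Big(\frac im\Big)^c\frac mn\qquad(1\le i\le J_P).
$$
\item For deterministic $m\in[m_0,\bar m]$, we have $m_{P(m)}\ge m$ with probability tending to one, and $m_{P(m)}\prec m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By \eqref{eq:rel}, $J=J_P\asymp m$. Let $\rho=m^a$. As $m\ge m_0$, \eqref{eq:y} gives $w_j\prec n^{-1}(\rho\hl_j)^{(a+2b)/a}$ for $j\le J$, and $w_j\prec n^{-1}$ for $j>J$. By Lemma~\ref{l:det}(ii) and \eqref{eq:des},
$$
\frac1{M_P}\le9\sum_j\hl_j^{k+1}e^{-2\rho\hl_j/3}w_j
\prec\frac{J\rho^{-k-1}}n+\frac{\rho^{-k}}n\sum_{j>J}\hl_j\prec\rho^{-k-1}\frac mn .
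$$
Apply Lemma~\ref{l:det}(i) with $u=\hl_i>1/\rho$. On the block, $\hl_j\le u$ and $\hl_j\asymp u\asymp i^{-a}$. So the sum is $\prec(\rho u)^{-k-1/2}m/n\asymp(i/m)^cm/n$.

(ii) All $w_j$ are positive, so $Q_d$ vanishes at $\hl_K$. Thus $\rho_d\ge1/\hl_K>m^a$, and the threshold $r=m^a$ is reached.

By \eqref{eq:rel}, at least $m$ indices satisfy $1/r\lesssim\hl_j\le1/(2r)$. Given the design, Anderson's inequality shows that each $nw_j$ is at least the positive median of $\|\varepsilon\|_2^2$ with probability at least $1/2$, independently over $j$. So, with probability tending to one,
$$
\sigma[0,1/(2r)]\gtrsim m^{1-a(k+1)}/n .
$$
For $m\le m'\le K$, the inequality $\hl_j\le(m')^{-a}$ forces $j\gtrsim m'$. Hence \eqref{eq:des} and \eqref{eq:y} give, simultaneously in $m'$,
$$
\sigma[0,(m')^{-a}]\prec(m')^{1-a(k+1)}/n .
$$
Since $a(k+1)>1$, Lemma~\ref{l:det}(iii) applies with $v=(\ell_n^Cm)^{-a}$ for a large constant $C$. It gives $\rho_{P(m)}\prec m^a$.
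\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
For a slope $\beta\in\cB$ put $W_x=x\sum_{l:\lambda_l=x}\|\beta_l\|_2^2$. Then
$$
\beta-\beta_{p,\rm fAPLS}=\sum_lQ(\lambda_l)\phi_l\otimes\beta_l,
$$
where $Q$ minimizes $\sum_xW_xQ^2(x)$ subject to $\deg Q\le p$ and $Q(0)=1$. Integrating against $\phi_j$ shows that $\|\beta-\beta_{p,\rm fAPLS}\|_\infty\ge|Q(\lambda_j)|\,\|\beta_j\|_\infty$.

Suppose exactly $p+1$ nodes $x$ have $W_x>0$. By Lagrange interpolation, the constraint reads $\sum_x\pi_xQ(x)=1$, where $\pi_x=\prod_{x'\ne x}x'/(x'-x)$. Therefore
\begin{equation}\label{eq:lag}
Q(x)=\frac{\pi_x/W_x}{\sum_{x'}\pi_{x'}^2/W_{x'}} .
\end{equation}

Fix an integer $r$ with $2ar>a+2b$. Start from a slope with finitely many nonzero coefficients, occupying $q\ge0$ nodes. Fix any $j$ such that $\lambda_j$ lies below these nodes. We add $r+1$ coefficients depending on an integer $i\to\infty$; constants may depend on everything except $i$.

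Choose $r$ indices $l\asymp i$ whose successive eigenvalues have ratios at least $2$. At these indices set $\beta_l=Rl^{-b}h$, for a fixed unit vector $h\in\cH$. Let $\beta_j$ be a tent function of width $\delta=i^{-ar-a/2-b}$, scaled so that $\|\beta_j\|_{\cH}=Rj^{-b}$. As $\cH$ is the first-order Sobolev space, $\|\beta_j\|_\infty\asymp\delta^{1/2}$ and $W_{\lambda_j}\asymp\delta^2$.

At the $r$ small nodes, $|\pi_x|\asymp1$ and $W_x\asymp i^{-a-2b}$. At the other $q+1$ nodes, $|\pi_x|\asymp i^{-ar}$. So for $p=q+r$ the denominator in \eqref{eq:lag} is $\asymp i^{a+2b}$, and $|Q(\lambda_j)|\asymp i^{ar}$. Thus
$$
|Q(\lambda_j)|\,\|\beta_j\|_\infty\asymp i^{(2ar-a-2b)/4}\to\infty .
$$

Repeat this step indefinitely, making the last quantity exceed $2L$ at stage $L$. The degree $p$ increases from stage to stage. For fixed $p$, the polynomial $Q$ is continuous in $\beta\in L_2$ wherever the Hankel matrix is nonsingular, as it is when at least $p$ nodes are occupied. Coefficients placed beyond index $j'$ have total $L_2$ norm $O\{(j')^{1/2-b}\}$. By placing all later coefficients far enough out, we therefore keep the quantity from stage $L$ above $L$. The limiting slope lies in $\cB$ and has the required property.
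\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Write $m=m_P$, $\rho=m^a$, $J=J_P$ and $q_j=Q_{\hat p(P)}(\hl_j)$. By \eqref{eq:spec},
\begin{equation}\label{eq:dec}
\tilde\beta_P-\beta^*=T_1-T_2-T_3+T_4,
\end{equation}
where
\begin{align*}
T_1&=\sum_{j\le J}(n\hl_j)^{-1/2}\hp_j\otimes\xi_j,&T_2&=\Pi_J^\perp\beta^*,\\
T_3&=\sum_{j\le J}q_j\hl_j^{-1/2}\hp_j\otimes y_j,&T_4&=\sum_{j>J}(1-q_j)\hl_j^{-1/2}\hp_j\otimes y_j .
\end{align*}
For $j>J$, \eqref{eq:low} gives $|1-q_j|\le\rho\hl_j$. For each $P\le d$, the coefficients in $T_3$ and $T_4$ depend only on $(\hl_j,w_j)_{j\le N}$. So \eqref{eq:sign} applies to all of them at once.

\emph{Reduction to the grid.} We have $\hl_j^{1/2}\hp_j=n^{-1/2}\sum_iu_{ij}(X_i-\mu_X)$. By Cauchy--Schwarz and \ref{A3}, its $C^\kappa$ norm is $\prec1$. The same holds for $n^{-1/2}\xi_j$, and hence, by \eqref{eq:des}, for $y_j$. Moreover $|1-q_j|/\hl_j\le n^4$ for all $j$ with probability tending to one; for $j\le J$ this follows from Lemma~\ref{l:block}(i), $w_j\ge n^{-4}$ and $\rho\le n$. So $\tilde\beta_P-\beta^*$ has a H\"older norm of fixed order bounded by $n^6$. We fix $D$ so large that moving to the nearest grid point changes it by at most $1/n$. It then suffices to bound $\|\cdot\|_\G$.

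\emph{The terms $T_1$, $T_2$ and $T_4$.} For each deterministic $J\lesssim\bar m$ and each grid point, $T_1$ is conditionally centered Gaussian with variance $\prec J^{a+1}/n$. A union bound gives $\|T_1\|_\G^2\prec m^{a+1}/n$. By \eqref{eq:bias}, $\|T_2\|_\G^2\prec m^{2-2b}+m/n$. For $T_4$, use \eqref{eq:sign} with $w_j\prec1/n$ and $v_j\le\zeta_j$, and then \eqref{eq:des}:
$$
\|T_4\|_\G\prec\Big(\frac{\rho^2}n\sum_{j>J}\hl_j\Big)^{1/2}+\rho\sum_{j>J}\hl_j\|f_j\|_{\cH}
\prec\Big(\frac{m^{a+1}}n\Big)^{1/2}+m^{1-b}+\frac m{\sqrt n}.
$$

\emph{The term $T_3$.} Split $\{1,\dots,J\}$ into $O(\log n)$ dyadic blocks $B_i=\{j\le J:i\le j<2i\}$. By Lemma~\ref{l:block}(i), the square of the first term on the right of \eqref{eq:sign} is $\prec m^{a+1}/n$.

For the second term, put $\Psi(x)=\min(x,x^\vartheta)$. This function is nondecreasing and concave, with $\Psi(0)=0$. So \eqref{eq:zeta} gives $v_j^2=\Psi(\zeta_j^2)\prec\Psi(ni^{-a-2b})+i^{-a}$ on $B_i$. By Cauchy--Schwarz and Lemma~\ref{l:block}(i),
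$$
\Big(\sum_{j\in B_i}\hl_j^{-1/2}|q_j|w_j^{1/2}v_j\Big)^2\prec\frac{m^{1-c}}n\,i^{a+c+1}\Psi(ni^{-a-2b})+\frac{m^2}n .
$$
The function $i^{a+c+1}\Psi(ni^{-a-2b})$ is a multiple of a power of $i$ on $[1,m_0]$, and again on $[m_0,\infty)$. Over $1\le i\le J\asymp m$ it is therefore at most a constant times the largest of its values at $1$, $m_0$ and $m$. These values are $n^\vartheta$, $n^{(a+c+1)/(a+2b)}$ and $nm^{c+1-2b}$. Hence
$$
\|T_3\|_\G^2\prec m^{a+1}/n+m^{1-c}n^{\chi-1}+m^{2-2b}.
$$
Since $m^2\le m^{a+1}$, the four bounds prove \eqref{eq:main}.

(i) Put $m_1=n^{1/(a+2)}$. By \eqref{eq:rel} there is a constant $C$ such that $\rho_PJ_P^2<n$ when $m_P\le m_1/C$, and $\rho_PJ_P^2\ge n$ when $m_P\ge Cm_1$. Thus $P^\circ\le P(Cm_1)$, and Lemma~\ref{l:block}(ii) gives $m_1\lesssim m_{P^\circ}\prec m_1$. So \eqref{eq:main} applies, and its first two terms decay polynomially. Up to $o(1)$, the exponent of $n$ in the third term is the larger of
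$$
\frac{1-c}{a+2}+\frac{a+c+1}{a+2b}-1\qquad\text{and}\qquad\frac{1-c}{a+2}+\vartheta-1 .
$$
The first is negative because $b>1$. The second is negative if $c\ge1$. It is also negative if $\vartheta\le5/6$, because $c>1/2$ and $a+2>3$. The claim on prediction follows from the identity
\begin{equation}\label{eq:pred}
\tilde g_P(X_0)(t)-g(X_0)(t)=\bar\varepsilon(t)+\langle X_0-\bar X,(\tilde\beta_P-\beta^*)(\cdot,t)\rangle .
\end{equation}

(ii) If $c\ge2b-1$, then $\chi=(a+c+1)/(a+2b)$ and $\chi/(a+c)\le1/(a+2b-1)=\nu$. If $1\le c<2b-1$, then $\chi<1$. In both cases $1/(a+2b)<\nu<1/(a+1)$. When $m_P\ge n^\nu$, the first term of \eqref{eq:main} dominates the other two. Lemma~\ref{l:block}(ii) now gives the claim.

(iii) Let $P_*=P(n^\nu)$. Then $V_{P_*}\prec n^{(a+1)\nu-1}$, so $V_{P_*}\le1/\log n$ with probability tending to one. Consider any $P'\ge P_*$ with $V_{P'}\le1/\log n$. It has $m_{P'}\le\bar m$, since otherwise $V_{P'}\gtrsim1$. By \eqref{eq:main},
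$$
\|\tilde\beta_{P'}-\beta^*\|_\infty^2\prec m_{P'}^{a+1}/n\asymp V_{P'} .
$$
Now $V_P$ is nondecreasing, and $\Lambda_n$ eventually exceeds every fixed power of $\ell_n$. So $P_*$ passes the test defining $\hat P$, with probability tending to one. Then $\hat P\le P_*$ and $\|\tilde\beta_{\hat P}-\tilde\beta_{P_*}\|_\infty^2\le\Lambda_nV_{P_*}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pred}]
Keep the notation of \eqref{eq:dec}, and put
$$
\|T\|_*^2=\sup_t\langle T(\cdot,t),(\hG+\rho^{-1}I)T(\cdot,t)\rangle .
$$
By \eqref{eq:des}, \eqref{eq:bias}, \eqref{eq:y}, Lemma~\ref{l:block}(i) and $m\ge m_0$,
\begin{align*}
\|T_1\|_*^2&\le\frac2n\sum_{j\le J}\|\xi_j\|_\infty^2\prec\frac mn,\qquad
\|T_2\|_*^2\prec\frac1\rho\Big(m^{1-2b}+\frac mn\Big)\lesssim\frac mn,\\
\|T_3\|_*^2&\le2\sum_{j\le J}q_j^2\|y_j\|_\infty^2
\prec\max_{i\le J}\Big(\frac im\Big)^c\frac mn\big\{1+(ni^{-a-2b})^\vartheta\big\}
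\lesssim\frac mn+m^{1-c}n^{\vartheta-1},\\
\|T_4\|_*^2&\le2\rho\sum_{j>J}\hl_j\|y_j\|_\infty^2\prec\frac mn .
\end{align*}
Let $\Delta_t=(\tilde\beta_P-\beta^*)(\cdot,t)$. Since $\lambda\le1/\rho$ for large $n$, \eqref{eq:rel} gives
$$
\|(\Gamma+\lambda I)^{1/2}\Delta_t\|_2^2\le2\|\tilde\beta_P-\beta^*\|_*^2 .
$$

We now bound the parts of \eqref{eq:pred}. First, $\|\bar\varepsilon\|_\infty\prec n^{-1/2}$. Second, $\E\|(\Gamma+\lambda I)^{-1/2}(\bar X-\mu_X)\|_2^2\lesssim K/n\to0$, so Cauchy--Schwarz gives $|\langle\bar X-\mu_X,\Delta_t\rangle|\prec\|\tilde\beta_P-\beta^*\|_*$. Third, \ref{A5} conditionally on the sample, with a union bound over $P$ and $t\in\G$, gives $|\langle X_0-\mu_X,\Delta_t\rangle|\prec\|\Gamma^{1/2}\Delta_t\|_2$. Moving off the grid adds at most $\|X_0-\bar X\|_2/n$. This proves the first claim.

If $c\ge\vartheta(a+2b)$, then $m^{-c}n^\vartheta\le1$ for $m\ge m_0$. The second claim follows from Lemma~\ref{l:block}(ii).
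\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
We use standard testing arguments. As in Imaizumi and Kato (2018), the likelihood of the whole response curve is handled by Gaussian measure theory. Fix a unit vector $h\in\cH$ and a point $t_0$ with $h(t_0)\ne0$. For $u\in\mathbb R^m$ let
$$
\beta^u=R(2m)^{-b}\sum_{l=1}^mu_l\phi_{m+l}\otimes h .
$$
This slope lies in $\cB$ when $u\in[-1,1]^m$. By the Cameron--Martin formula, the Kullback--Leibler divergence between the samples under $\beta^u$ and $\beta^{u'}$ is
\begin{equation}\label{eq:kl}
\frac n2R^2(2m)^{-2b}\sum_l\lambda_{m+l}(u_l-u_l')^2\lesssim nm^{-a-2b}|u-u'|^2 .
\end{equation}
Below, $\eta>0$ is a small constant.

\emph{Estimation.} Take $m=\lceil n^{1/(a+2b-1)}\rceil$. Since $\int|\phi_l|\ge1/\|\phi_l\|_\infty$, some $s_0$ has $\sum_{l\le m}|\phi_{m+l}(s_0)|\gtrsim m$. Put $u_l=\eta\sgn\phi_{m+l}(s_0)$. Then $\|\beta^u-\beta^{-u}\|_\infty\gtrsim\eta m^{1-b}$, while \eqref{eq:kl} is $O(\eta^2)$. Pinsker's inequality and the two-point argument give the first bound, for every $b\ge1$.

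\emph{Prediction.} Take $m=\lceil m_0\rceil$ and condition on $X_0$, with scores $z_{0l}$. Put $v_l=\eta m^{-1/2}\sgn z_{0,m+l}$. Replacing $u$ by $u+v$ moves $g(X_0)(t_0)$ by a distance
$$
A\asymp\eta\,m^{(1-a-2b)/2}\,\bar Z,\qquad\bar Z=m^{-1}\sum_{l\le m}|z_{0,m+l}| .
$$
Let $G(u)$ be the conditional probability under $\beta^u$ that $|\check g(X_0)(t_0)-g(X_0)(t_0)|<A/2$. By \eqref{eq:kl} and Pinsker's inequality, $G(u)+G(u+v)\le1+C\eta$.

Let $U$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a square-integrable weak derivative on $\mathbb R$. So the Hellinger distance between the laws of $U$ and $U+v$ is $O(|v|)=O(\eta)$, and so is the total variation distance. Averaging over $U$ gives $\E G(U)\le1/2+C\eta\le3/4$.

Finally, $\E\bar Z^2\le1$ and $\E\bar Z\ge(\sup_l\E z_l^4)^{-1/2}$. By the Paley--Zygmund inequality, $\bar Z$ exceeds a positive constant with probability bounded away from zero. Averaging over $X_0$ proves the second bound under the prior $\beta^U$, which is supported in $\cB$.
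\end{proof}

\section*{References}
\small
\begin{description}[font=\normalfont,itemsep=0pt]
\item Babii, A., Carrasco, M. and Tsafack, I. (2024). Functional partial least-squares: adaptive estimation and inference. arXiv:2402.11134.
\item Blanchard, G. and Kr\"amer, N. (2010). Kernel partial least squares is universally consistent. \emph{AISTATS}, PMLR 9, 57--64.
\item Blanchard, G. and Kr\"amer, N. (2016). Convergence rates of kernel conjugate gradient for random design regression. arXiv:1607.02387.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. \emph{Ann. Statist.} 34, 2159--2179.
\item Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. \emph{Ann. Statist.} 40, 322--352.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
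\item Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\item Hanke, M. (1995a). \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman.
\item Hanke, M. (1995b). The minimal error conjugate gradient method is a regularization method. \emph{Proc. Amer. Math. Soc.} 123, 3487--3497.
\item Hucker, L. and Rei\ss, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.
\item Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. \emph{J. Multivariate Anal.} 163, 15--36.
\item Johannes, J. and Schenk, R. (2009). On rate optimal local estimation in functional linear model. arXiv:0902.0645.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
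\item Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
\item Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.} 26(2), 7--16.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Singer, M., Krivobokova, T. and Munk, A. (2017). Kernel partial least squares for stationary data. \emph{J. Mach. Learn. Res.} 18, 1--41.
\item Zhou, Z. (2020). Fast implementation of partial least squares for function-on-function regression. arXiv:2005.04798.
\end{description}
\end{document}
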